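# The Worst-Case Error of Blind Generalised Wasserstein Barycentres

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Abstract
2. Introduction to the Worst-Case Blind Error
3. A Universal Barycentre
4. Sharing Dimensions between the Inputs
5. A Lower Bound: Random Point Clouds
6. Perspectives and Conclusion

## 1 Abstract

This work takes up the Blind Generalised Wasserstein Barycentre (BGWB), which Eloi Tanguy [16] introduced as an extension of the generalised barycentres of Julie Delon, Nathaël Gozlan and Alexandre Saint-Dizier [7]. Given $p$ measures on $\mathbb R^h$, one looks for a measure on $\mathbb R^d$ and $p$ linear maps whose push-forwards fit them. It is tempting to read a good fit as evidence that the inputs are views of a common object. We therefore ask how good the fit is for *arbitrary* inputs on the unit cube.

Section 2 states the answer. For fixed $h$, and with $d/p$ bounded away from $h$ from below, the worst-case root-mean-square error is $d^{-1/s+o(1)}$ as $d\to\infty$, where $s=h-d/p$. For instance, any $2d$ measures on $[0,1)$ are fitted in dimension $d$ with error at most $d^{-2+o(1)}$, whereas linear approximation of their quantile functions can leave an error of order $d^{-1/2}$.

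In Section 3, we build a single measure on $\mathbb R^d$ whose linear images approach every measure on the cube within $O((d\log d)^{-1/h})$. This order is optimal, and better than any quantisation on $d$ atoms can guarantee. In Section 4, we prove the upper bound with exponent $1/s$, by coupling groups of inputs on a few parallel affine subspaces. Finally, Section 5 derives the lower bounds from random point clouds.

## 2 Introduction to the Worst-Case Blind Error

### 2.1 Notations

- $K:=[0,1)^h$, and $\mathcal P(K)$ is the set of probability measures on $K$.
- $\mathrm W_2$ is the 2-Wasserstein distance, $P\#\gamma$ is the push-forward of $\gamma$ by $P$, and $\mathcal M_{m,n}(\mathbb R)$ is the set of $m\times n$ matrices.
- $|x|$ is the Euclidean norm and $\|\mu\|$ the total variation norm. For $\mu,\mu'\in\mathcal P(K)$, one has $\mathrm W_2^2(\mu,\mu')\le h\|\mu-\mu'\|$.
- $\pi^{(i)}$ is the $i$-th marginal of a measure $\pi$ on $K^b$.
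- For an integer $q\ge2$, the $q$-adic cubes of level $j$ are the $q^{hj}$ half-open cubes of side $q^{-j}$ that partition $K$.
- $c,C$ are positive constants that may change from line to line. Their dependencies are specified in each section.

### 2.2 Reminders on Blind Barycentres

**Problem 2.2.1 — Blind Generalised Barycentre [16]**

For $\nu=(\nu_1,\dots,\nu_p)\in\mathcal P(K)^p$ and uniform weights, the blind error $e_d(\nu)\ge0$ is defined by

$$e_d(\nu)^2:=\inf_{\substack{\gamma\in\mathcal P_2(\mathbb R^d)\\ P_i\in\mathcal M_{h,d}(\mathbb R)}}\ \frac1p\sum_{i=1}^p\mathrm W_2^2(\nu_i,P_i\#\gamma).\tag{BGWB}$$

The thesis [16] studies the invariances and non-convexity of this problem and gives solvers for it. It does not estimate the optimal value.

### 2.3 The Worst-Case Problem

We study

$$\mathcal E_h(p,d):=\sup_{\nu\in\mathcal P(K)^p}e_d(\nu).$$

If $d\ge hp$, any coupling of the inputs gives zero error. We thus assume $d<hp$, which is also the regime where known random maps determine a discrete measure [16, 17]. The *deficit* is the number of missing dimensions per input:

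$$s:=h-\frac dp\in(0,h).$$

**Theorem 2.3.1 — The deficit determines the exponent**

Let $h\ge1$ and $s_0,\eta>0$. There exist $c=c(h,s_0)$ and $C=C(h,\eta)$ such that, for all $d\ge2$ and all $p$ with $s\ge s_0$,

$$c\,(d\log^2d)^{-1/s}\ \le\ \mathcal E_h(p,d)\ \le\ C\,d^{-1/(s+\eta)}.$$

With slightly more inputs than dimensions, we obtain the exact order, and the barycentre need not depend on the inputs.

**Theorem 2.3.2 — Sharp order and universal barycentre**

Let $h\ge1$. There exist $c,C$ depending only on $h$ with the following properties.

- For each $d\ge2$, there is a finitely supported probability measure $\gamma_d$ on $\mathbb R^d$ such that
$$\sup_{\nu\in\mathcal P(K)}\ \inf_{P\in\mathcal M_{h,d}(\mathbb R)}\mathrm W_2(\nu,P\#\gamma_d)\le C(d\log d)^{-1/h}.\tag{1}$$
- If $d\ge8$ and $p\ge d\log d$, then
$$c(d\log d)^{-1/h}\le\mathcal E_h(p,d)\le C(d\log d)^{-1/h}.$$

Our upper bounds control each input separately, so they hold for any barycentric weights. The gradient solvers of [16] normalise the rows of the $P_i$, and this costs at most $h$ more dimensions. Indeed, for $U\sim\gamma$ and $t$ large, one may replace $U$ by $(tU,0)$ and $P_i$ by $\big(P_i/t,\ (I-P_iP_i^T/t^2)^{1/2}\big)$, which has orthonormal rows.

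### 2.4 Examples and Earlier Work

#### 2.4.1 Quantisation

If $\gamma$ is uniform on the canonical basis of $\mathbb R^d$, its linear images are the uniform measures on $d$ points. The quantisation bounds of Chevallier [5] (see also Seeger [15]) then give the best earlier estimates of $\mathcal E_h$ that we know of for arbitrary $p$.

| | From [5] | True order, $p\ge d\log d$ | True order, $d=hp/2$ | True order, $d=0.9\,hp$ |
|---|---|---|---|---|
| $h=1$ | $d^{-1/2}$ | $(d\log d)^{-1}$ | $d^{-2+o(1)}$ | $d^{-10+o(1)}$ |
| $h=2$ | $(\log d/d)^{1/2}$ | $(d\log d)^{-1/2}$ | $d^{-1+o(1)}$ | $d^{-5+o(1)}$ |
| $h\ge3$ | $d^{-1/h}$ | $(d\log d)^{-1/h}$ | $d^{-2/h+o(1)}$ | $d^{-10/h+o(1)}$ |

When $d>p$, one can also store some coordinates of each input exactly and quantise the others. This yields at best the exponent $1/\lceil s\rceil$. Theorem 2.3.1 shows that fractions of a dimension can be used in full.

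#### 2.4.2 Monotone couplings

For $h=1$, dimension reduction in Wasserstein space is usually performed on quantile functions [3, 8], which amounts to fixing the monotone coupling of the inputs. For linear approximation, this choice is far from optimal.

Take $p\ge2d$ and $\nu_i=(1-\frac ip)\delta_0+\frac ip\delta_{1/2}$. The values of the quantile functions form one half of a $p\times p$ triangular matrix of ones. The $k$-th singular value of that triangular matrix is $\big(2\sin\frac{(2k-1)\pi}{4p+2}\big)^{-1}\ge\frac p{\pi k}$. The mean squared $L^2$ distance from the quantile functions to any $d$-dimensional space is therefore at least

$$\frac1{4p^2}\sum_{k=d+1}^{2d}\frac{p^2}{\pi^2k^2}\ge\frac1{16\pi^2d}.$$

#### 2.4.3 Related problems

Bickel, Kur and Nadler [2] and Montanari and Zhou [12] ask which laws arise as projections of a Gaussian cloud. In (1), the cloud is designed so that all laws arise approximately. Unlabelled PCA [20] recovers a low-rank matrix whose columns have been shuffled, whereas we assume no underlying structure. Joint mixability [18] asks for a coupling supported by a hyperplane. Section 4 solves a relaxation of that problem in high codimension.

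## 3 A Universal Barycentre

In this section, constants depend only on $h$. We fix $J\ge1$ and consider the grid $G:=K\cap2^{-J}\mathbb Z^h$, which has $n:=2^{hJ}$ points.

A sumset $A+B$ with $\#A=\#B=t$ can have $t^2$ points while depending linearly on only $2t$ vectors. We will cut an approximation of any measure into such sets, mostly with $t$ of order $\log n$. The same logarithmic saving appears in the decomposition of graphs into complete bipartite graphs [6].

### 3.1 Dyadic weights

The weights of $\gamma$ are shared by all the inputs. We deal with this by splitting masses into powers of two, as Knuth and Yao [10] do for random generation.

**Lemma 3.1.1 — Packing**

Let $(N_k)_{k\ge0}$ be non-negative numbers, finitely many of which are non-zero. There is a family $\mathcal I$ of at most $2\sum_kN_k$ intervals with the following property. Every list of powers of $1/2$ with sum $1$, in which each $2^{-k}$ occurs at most $N_k$ times, is the list of lengths of a partition of $[0,1)$ into members of $\mathcal I$.

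*Proof*

For each $i\ge0$, put in $\mathcal I$ the dyadic subintervals of $[0,1)$ of length $2^{-i}$ that lie in $[0,\sum_{k\ge i}N_k2^{-k})$. Then $\#\mathcal I\le\sum_i\sum_{k\ge i}N_k2^{i-k}\le2\sum_kN_k$.

Given a list, lay out its intervals from right to left by non-increasing length. The right endpoint of an interval of length $2^{-i}$ is a multiple of $2^{-i}$, and is at most $\sum_{k\ge i}N_k2^{-k}$. This interval thus belongs to $\mathcal I$. ∎

**Lemma 3.1.2 — Binary layers**

For each $\nu\in\mathcal P(K)$, there are sets $S_i\subset G$, $0\le i\le(h+2)J$, such that $\nu':=\sum_i2^{-i}\sum_{x\in S_i}\delta_x$ is a probability measure and

$$\#S_i\le n\,2^{-|i-hJ|/2},\qquad\mathrm W_2(\nu,\nu')\le3\sqrt h\,2^{-J}.$$

*Proof*

Let $\tau_j:=4^{j-J}/n$. Perform the following operation for $j=J,J-1,\dots,0$. In each dyadic cube of level $j$, consider the mass of $\nu$ that has not yet been moved, and move the largest possible multiple of $\tau_j$ to the lower corner of the cube. At the end, the unmoved mass is a multiple of $\tau_0$ and is less than $\tau_0$, so it vanishes. Call the resulting measure $\nu'$.

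At step $j<J$, a total mass of at most $2^{h(j+1)}\tau_{j+1}$ travels a squared distance of at most $h4^{-j}$. Hence

$$\mathrm W_2^2(\nu,\nu')\le h4^{-J}\Big(1+4\sum_{k\ge0}2^{-hk}\Big)\le9h4^{-J}.$$

Let $S_i$ be the set of points whose $\nu'$-mass contains $2^{-i}$ in its finite binary expansion. We have $\#S_i\le2^i$, which suffices for $i\le hJ$. If $i>hJ$, a point of $S_i$ received mass at some step $j$ with $\tau_j\le2^{-i}$, that is, $j\le J-(i-hJ)/2$. The sets of corners are nested, so $\#S_i\le n2^{-h(i-hJ)/2}$. ∎

### 3.2 Sumsets in the grid

For an integer $u\ge0$, let $t_u$ be the largest power of two not exceeding $\max\big(1,\frac{hJ}{u+h+5}\big)$. The next lemma uses the counting argument of Kővári, Sós and Turán [11].

**Lemma 3.2.1 — Extraction of a sumset**

If $S\subset G$ and $\#S>n2^{-u-1}$, there are $A,B\subset\mathbb R^h$ with $\#A=\#B=t_u$, $\#(A+B)=t_u^2$ and $A+B\subset S$.

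*Proof*

Write $t=t_u$. The case $t=1$ is clear. Otherwise, let $\varphi:=2^{-u-h-2}$. Since $n\ge2^{(u+h+5)t}$, we have $n\varphi\ge n\varphi^t\ge8^t\ge t^3$.

For $y\in G-G$, let $D(y):=\#\{x\in G:x+y\in S\}$. We have $\sum_yD(y)=n\#S$ and $n\le\#(G-G)\le2^hn$. The average of $D$ is therefore at least $2\varphi n$.

Draw $A$ uniformly among the $t$-element subsets of $G$. By convexity, the expected number of $y$ with $A+y\subset S$ is at least

$$\sum_{y\in G-G}\Big(\frac{(D(y)-t)_+}n\Big)^t\ge n\varphi^t\ge t^3.$$

Fix $A$ with at least $t^3$ such points $y$. Choose $t$ of them successively, each time excluding the at most $t^2$ points of $y+A-A$ from later choices. They form the required set $B$. ∎

### 3.3 Proof of the universal bound (1)

— *Step 1: cutting a measure into tiles*

Let $\nu\in\mathcal P(K)$, and take $\nu'$ and $(S_i)$ from Lemma 3.1.2. Exhaust each $S_i$ by applying Lemma 3.2.1 repeatedly, always with the integer $u\le hJ$ for which the number of remaining points lies in $(n2^{-u-1},n2^{-u}]$. This writes $\nu'$ as a sum of *tiles* $2^{-i}\sum_{x\in A+B}\delta_x$. A tile of type $(i,u)$ has mass $2^{-i}t_u^2$, which is a power of $1/2$.

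There are at most $n2^{-u}/t_u^2$ tiles of type $(i,u)$, and there are none unless $|i-hJ|<2(u+1)$. These bounds do not depend on $\nu$. Since $t_u\ge\frac{hJ}{2(u+h+5)}$, their sum is at most

$$\sum_{u\ge0}4(u+1)\,n2^{-u}\,\frac{4(u+h+5)^2}{(hJ)^2}\le\frac{Cn}{J^2}.$$

Group the types by mass and apply Lemma 3.1.1. We obtain a family $\mathcal I$, independent of $\nu$, with $\#\mathcal I\le Cn/J^2$. For every $\nu$, the masses of the tiles are the lengths of a partition of $[0,1)$ into members of $\mathcal I$.

— *Step 2: the measure*

For each $I\in\mathcal I$ and each power of two $t\le hJ$, divide $I$ into $t^2$ equal intervals, indexed as a $t\times t$ array. Consider the indicator functions of the $t$ rows and of the $t$ columns. Together, all these functions form a map $U:[0,1)\to\mathbb R^{d'}$ with

$$d'\le4hJ\,\#\mathcal I\le C_1n/J.$$

Let $\gamma$ be the law of $U$ under the Lebesgue measure.

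— *Step 3: the linear map*

Consider a tile of $\nu'$, with interval $I$ and sets $A=\{x_1,\dots,x_t\}$ and $B=\{y_1,\dots,y_t\}$. In the array attached to $(I,t)$, give the $k$-th row the coefficient $x_k$ and the $l$-th column the coefficient $y_l$. Do this for every tile, and set all other coefficients to zero. The resulting matrix $P$ satisfies $PU=x_k+y_l$ on the cell $(k,l)$ of $I$. Thus $P\#\gamma=\nu'$, and $\mathrm W_2(\nu,P\#\gamma)\le3\sqrt h\,n^{-1/h}$.

For large $d$, take the largest $J$ with $C_12^{hJ}/J\le d$, and pad $U$ with zeros. Maximality gives $n\ge cdJ$. It follows that $J\ge c\log d$ and then that $n\ge cd\log d$, which proves (1). Bounded values of $d$ are absorbed in the constant. ∎

## 4 Sharing Dimensions between the Inputs

The upper bound of Theorem 2.3.1 follows from a trade-off: $\alpha$ dimensions can be saved on every input, at a cost that is paid only once.

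**Theorem 4.0.1 — Dimension trade-off**

Let $0<\alpha<h$ and $\eta>0$. There is $C=C(h,\alpha,\eta)$ with the following property. For all $\varepsilon\in(0,1)$, $p\ge1$ and $\nu\in\mathcal P(K)^p$, there exist

$$d'\le(h-\alpha)p+C\varepsilon^{-\alpha-\eta},$$

a measure $\gamma\in\mathcal P_2(\mathbb R^{d'})$ and linear maps $P_i$ such that $\mathrm W_2(\nu_i,P_i\#\gamma)\le\varepsilon$ for every $i$.

We will form groups of $b$ inputs. In each group, we find an approximate coupling $X\in K^b$ and a matrix $M$ of rank about $\alpha b$ such that $MX$ takes few values. The component of $X$ in $\operatorname{Ker}M$ costs about $(h-\alpha)b$ dimensions. The other component takes few values, so Lemma 3.1.1 stores it in coordinates shared by all the groups.

We may assume $\eta\le h-\alpha$. Set

$$\beta:=\alpha+\frac\eta3,\qquad a:=\frac{8h}\eta,\qquad J:=\Big\lceil\frac{3ah}\eta\Big\rceil.$$

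Fix an integer $b\ge\max(4J,\,12(2h+1)/\eta)$, and let $m:=\lceil\alpha b\rceil$ and $\kappa:=\beta(b-2)$. Then $m+\eta b/4\le\kappa\le hb$.

These parameters, and all constants in §4.1–4.3, depend only on $(h,\alpha,\eta)$. The accuracy is governed by a further integer $q\ge2$, through $\delta:=q^{-J}$ and $R:=q^a$. Since $\kappa-a(\kappa-m)\le-hb\le-4J$, we have

$$q^\kappa R^{m-\kappa}\le\delta^4,\qquad R^h\le\delta^{-\eta/3}.\tag{2}$$

### 4.1 Reduction to balanced tuples

**Definition 4.1.1 — Spread measures and balanced tuples**

A probability measure $\mu$ is *spread at level $j$* if it is concentrated on a $q$-adic cube of side $r=q^{-j}$, and gives mass at most $3^h(q\rho/r)^\beta$ to every ball of radius $\rho>0$.

A tuple $(\mu_1,\dots,\mu_b)$ is *balanced* if, for some $j$, each $\mu_i$ is concentrated on a $q$-adic cube of level $j$, and all but at most one of them are spread at level $j$.

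**Lemma 4.1.2 — Decomposition into spread pieces**

Every $\nu\in\mathcal P(K)$ is within $\mathrm W_2$-distance $C\delta$ of a mixture $\widetilde\nu$ of at most $N_0:=\lceil2\delta^{-\beta}\log(1/\delta)\rceil$ probability measures, called pieces. Each piece is assigned a level in $[\![0,J]\!]$ at which it is spread. The total weight $w(j)$ of the pieces of level $j$ is either $0$ or at least $\delta^2$.

*Proof*

First redistribute the mass uniformly within each cube of level $J$, at a cost of at most $\sqrt h\,\delta$.

Let $\sigma$ denote the remaining measure, which is initially this smoothed measure. Choose a $q$-adic cube $Q$ of level at most $J$ that maximises $\sigma(Q)/\operatorname{side}(Q)^\beta$. Record the piece $\mu:=\sigma|_Q/\sigma(Q)$, with weight $\sigma(Q)$ and the level of $Q$. Remove $\sigma|_Q$ and repeat.

Comparing $Q$ with $K$ gives $\sigma(Q)\ge\delta^\beta\sigma(K)$. After at most $N_0$ steps, the remaining mass is thus at most $\delta^2$.

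Let $r=\operatorname{side}(Q)$. By maximality, $\mu(Q')\le(\operatorname{side}(Q')/r)^\beta$ for all $q$-adic cubes $Q'\subset Q$ of level at most $J$. This extends to deeper levels, because $\mu$ has constant density on each cube of level $J$ and $\beta\le h$. A ball of radius $\rho\le r$ meets at most $3^h$ of the $q$-adic cubes with side in $[\rho,q\rho)$. Hence $\mu$ is spread, the case $\rho>r$ being trivial.

Finally, discard the remainder and the levels of weight less than $\delta^2$, and renormalise. The discarded mass is at most $(J+2)\delta^2<1$, so this costs at most $C\delta$ in $\mathrm W_2$. ∎

The inputs of a group must use their levels in similar proportions. For a mixture as above, define

$$\theta(j):=\frac{w(j)}{w(j)+\dots+w(J)}\in\{0\}\cup[\delta^2,1],$$

with the convention $0/0=1$. Two mixtures have the same *profile* if, for each $j$, their values $\theta(j)$ are either both zero or in the same interval $\big((1-\frac1b)^{k+1},(1-\frac1b)^k\big]$, $k\in\mathbb N$. There are at most $(C\log(1/\delta))^{J+1}$ profiles.

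**Lemma 4.1.3 — Aligning the levels**

If $\widetilde\nu_1,\dots,\widetilde\nu_b$ have the same profile, there are at most $(J+1)bN_0$ balanced tuples $(\mu_{1,l},\dots,\mu_{b,l})$ and weights $v_l>0$ with sum $1$ such that $\widetilde\nu_i=\sum_lv_l\mu_{i,l}$ for every $i$.

*Proof*

— *Step 1: common weights*

Write $\widetilde\nu_i^{\,=j}$ and $\widetilde\nu_i^{\,\ge j}$ for the normalised mixtures of the pieces with the indicated levels. Terms with a zero coefficient are omitted below.

Let $\bar\theta(j):=\max_i\theta_i(j)$, and let $j^*\le J$ be the first level with $\bar\theta(j^*)=1$. All the $\widetilde\nu_i^{\,\ge j}$ are defined for $j\le j^*$. If $\bar\theta(j)=0$, then $\widetilde\nu_i^{\,\ge j}=\widetilde\nu_i^{\,\ge j+1}$. Otherwise,

$$\widetilde\nu_i^{\,\ge j}=\bar\theta(j)\,\chi_i^j+(1-\bar\theta(j))\,\widetilde\nu_i^{\,\ge j+1},\qquad\chi_i^j:=\frac{\theta_i(j)}{\bar\theta(j)}\,\widetilde\nu_i^{\,=j}+\Big(1-\frac{\theta_i(j)}{\bar\theta(j)}\Big)\widetilde\nu_i^{\,\ge j+1}.$$

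Iterating from $j=0$ to $j^*$ writes $\widetilde\nu_i$ as a mixture of the $\chi_i^j$, with weights that do not depend on $i$.

— *Step 2: separating the deeper pieces*

Fix $j$. Since the profiles agree, the pieces of level greater than $j$ have total weight less than $1/b$ in each $\chi_i^j$. Represent the pieces of $\chi_i^j$ by consecutive arcs of $\mathbb R/\mathbb Z$, with lengths equal to their weights. Start at $i/b$ and place the deeper pieces first. The deeper pieces of different inputs then occupy disjoint arcs.

The common refinement of these $b$ partitions has at most $bN_0$ arcs. Each arc selects one piece per input, and at most one of these has level greater than $j$. The selected tuple is therefore balanced. ∎

### 4.2 Couplings on a few parallel subspaces

We use the following form of Carathéodory's theorem.

**Theorem 4.2.1 — Richter [14], see also [1]**

Let $f_1,\dots,f_N$ be integrable real functions on a probability space. In any set of full measure, there are at most $N+1$ points, with non-negative weights of sum $1$, that reproduce the $N$ integrals.

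Let $M=(M_1,\dots,M_b)$, with $M_i\in\mathcal M_{m,h}(\mathbb R)$, have independent standard Gaussian entries. Fix a constant $\Lambda\ge1$ such that the event

$$\mathcal G:=\{\operatorname{rank}M=m,\ \|M\|_{\mathrm{op}}\le\Lambda\}$$

has probability at least $1/2$.

**Lemma 4.2.2 — A few fibres carry the marginals**

For each balanced tuple $(\mu_1,\dots,\mu_b)$, there is a measurable function $\Delta(M)\in[0,\infty]$ with $\mathbb E\,\Delta(M)\le C\delta^2$ and the following property. Whenever $M\in\mathcal G$ and $\Delta(M)<\infty$, there is $\pi\in\mathcal P(K^b)$ such that:

- $M\#\pi$ is supported by at most $C\delta^{-\eta/3}$ points;
- $\|\pi^{(i)}-\mu_i\|\le\Delta(M)$ for every $i$.

Step 1 below is the Fourier energy method of projection theory [9, 13]. Recovering a marginal from a few conditional laws is in the spirit of Wyner's soft covering [19]. We match moments instead of sampling, which gives the much smaller error needed here.

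*Proof*

Translating the $\mu_i$ separately and dilating them by a common factor preserves total variation distances and the number of values of $Mx$. We may thus assume that the tuple is balanced at level $0$. Let $X=(X_1,\dots,X_b)$ have law $\mu_1\otimes\dots\otimes\mu_b$.

— *Step 1: high frequencies are negligible*

Write $\widehat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}\mathrm d\mu(x)$. For fixed $M$, the law of $\sum_{k\ne i}M_kX_k$ has Fourier transform

$$\phi_i(\xi)=\prod_{k\ne i}\widehat{\mu_k}(M_k^T\xi),\qquad\xi\in\mathbb R^m.$$

If $\mu_k$ is spread, then

$$\begin{aligned}\mathbb E|\widehat{\mu_k}(M_k^T\xi)|^2&=\iint e^{-|\xi|^2|x-x'|^2/2}\,\mathrm d\mu_k(x)\,\mathrm d\mu_k(x')\\&=\int_0^\infty\mu_k^{\otimes2}\big(|x-x'|\le\rho/|\xi|\big)\,\rho e^{-\rho^2/2}\,\mathrm d\rho\ \le\ C(q/|\xi|)^\beta.\end{aligned}$$

The factors of $\phi_i$ are independent and bounded by $1$, and at least $b-2$ of them come from spread measures. Thus $\mathbb E|\phi_i(\xi)|^2\le C(q/|\xi|)^\kappa$. Since $\kappa>m$, (2) shows that

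$$\Theta(M):=\sum_{i=1}^b\int_{|\xi|>R}|\phi_i(\xi)|^2\,\mathrm d\xi\qquad\text{satisfies}\qquad\mathbb E\,\Theta\le Cq^\kappa R^{m-\kappa}\le C\delta^4.$$

We set $\Delta:=C_2(\Theta+\delta^4)^{1/2}$, with a constant $C_2$ chosen below. Then $\mathbb E\Delta\le C\delta^2$.

— *Step 2: polynomial approximation*

Fix $M\in\mathcal G$ with $\Theta<\infty$. Then $\phi_i\in L^2$, so $\sum_{k\ne i}M_kX_k$ has a density $g_i\in L^2(\mathbb R^m)$. The pair $(X_i,MX)$ has law $g_i(y-M_ix)\,\mathrm d\mu_i(x)\,\mathrm dy$. In particular $MX$ has a density $g$, which vanishes outside the centred ball $\Omega$ of radius $\Lambda\sqrt{hb}$.

Let $T:=\lceil e^2\Lambda\sqrt h\,R\rceil$ and

$$G_i(x,y):=\operatorname{Re}\ \frac1{(2\pi)^m}\int_{|\xi|\le R}e^{\mathrm i\xi\cdot y}\phi_i(\xi)\sum_{k<T}\frac{(-\mathrm i\,\xi\cdot M_ix)^k}{k!}\,\mathrm d\xi.$$

This is a polynomial in $x\in\mathbb R^h$ with at most $T^h$ coefficients, each a bounded continuous function of $y$.

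For $x\in K$ and $|\xi|\le R$, we have $|\xi\cdot M_ix|\le T/e^2$. The Taylor sum therefore differs from $e^{-\mathrm i\xi\cdot M_ix}$ by at most $(T/e^2)^T/T!\le e^{-T}\le e^{-R}$. The Cauchy–Schwarz inequality and Plancherel's theorem give, for every $x\in K$,

$$\int_\Omega|g_i(y-M_ix)-G_i(x,y)|\,\mathrm dy\le C\big(\Theta+R^me^{-2R}\big)^{1/2}\le C(\Theta+\delta^4)^{1/2}.\tag{3}$$

The last inequality uses $e^{-2R}\le CR^{-\kappa}$ and (2).

— *Step 3: selecting the fibres*

Let $\pi_y$ be the conditional law of $X$ given $MX=y$. For $g(y)\,\mathrm dy$-almost every $y$, it is concentrated on $K^b\cap\{x:Mx=y\}$. Its marginals, and the signed measures by which we approximate them, are

$$\pi_y^{(i)}=\frac{g_i(y-M_i\,\cdot)}{g(y)}\,\mu_i,\qquad\sigma_{i,y}:=\frac{G_i(\cdot,y)}{g(y)}\,\mu_i.$$

Let $\zeta(y):=\sum_i\|\pi_y^{(i)}-\sigma_{i,y}\|$. By (3), $\int\zeta g\le\Delta/2$ if $C_2$ is large enough.

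Apply Theorem 4.2.1, for the measure $g(y)\,\mathrm dy$, to $\zeta$ and to the coefficients of the $b$ polynomials $G_i(\cdot,y)/g(y)$. These coefficients are integrable because $\Omega$ is bounded. We obtain at most $bT^h+2\le C\delta^{-\eta/3}$ points $y_k$ at which the above description of $\pi_y$ holds, and weights $w_k$, such that

$$\sum_kw_k\zeta(y_k)=\int\zeta g,\qquad\sum_kw_k\sigma_{i,y_k}=\int\sigma_{i,y}\,g(y)\,\mathrm dy\quad\text{for all }i.$$

Set $\pi:=\sum_kw_k\pi_{y_k}$, so that $M\#\pi$ is supported by the $y_k$. Since $\mu_i=\int\pi_y^{(i)}g(y)\,\mathrm dy$, we conclude that

$$\|\pi^{(i)}-\mu_i\|\le\sum_kw_k\zeta(y_k)+\int\zeta g\le\Delta.\qquad∎$$

### 4.3 Proof of Theorem 4.0.1

— *Step 1: one matrix per group*

Apply Lemma 4.1.2 to every input, and form groups of $b$ inputs with the same profile. At most $b(C\log(1/\delta))^{J+1}$ inputs are left over.

Fix a group and decompose it by Lemma 4.1.3. Let $\Delta_l$ be the function attached to its $l$-th balanced tuple. We have $\mathbb E\sum_lv_l\Delta_l\le C\delta^2$ and $\mathbb P(\mathcal G)\ge1/2$, so some $M\in\mathcal G$ satisfies $\sum_lv_l\Delta_l(M)\le C\delta^2$.

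Mix the measures given by Lemma 4.2.2 with the weights $v_l$. This gives $\pi\in\mathcal P(K^b)$ with $\|\pi^{(i)}-\widetilde\nu_i\|\le C\delta^2$, and $M\#\pi$ is supported by at most

$$N_1:=\big\lceil C\delta^{-\alpha-2\eta/3}\log(1/\delta)\big\rceil$$

points $y_k$. Write $\pi=\sum_kw_k\pi_k$, where $\pi_k$ is a probability measure on $K^b\cap\{Mx=y_k\}$.

— *Step 2: shared coordinates*

Let $i_0:=\lceil\log_2(N_1/\delta^2)\rceil$. Round all the $w_k$ but one down to multiples of $2^{-i_0}$, and adjust the last one so that the sum remains $1$. This changes $\pi$ by at most $2\delta^2$ in total variation.

In the binary expansions of the rounded weights, each power $2^{-i}$ with $0\le i\le i_0$ occurs at most $N_1$ times. Lemma 3.1.1 provides a family $\mathcal I$ of at most $2N_1(i_0+1)$ intervals, *the same for all groups*. For each group, there is thus a function $k(\omega)$ on $[0,1)$ whose law is given by the rounded weights, and which is constant on the intervals of a partition drawn from $\mathcal I$.

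— *Step 3: the barycentre*

Draw a single uniform $\omega\in[0,1)$. Given $\omega$, draw $X\sim\pi_{k(\omega)}$ independently in each group. Let $\Pi$ be the orthogonal projection onto $\operatorname{Ker}M$. Then

$$X=\Pi X+M^T(MM^T)^{-1}y_{k(\omega)},$$

and the last term is a linear function of $(\mathbf 1_I(\omega))_{I\in\mathcal I}$.

Let $U$ be the bounded random vector made of:

- the indicators $\mathbf 1_I(\omega)$ for $I\in\mathcal I$;
- for each group, the $hb-m$ coordinates of $\Pi X$ in a basis of $\operatorname{Ker}M$;
- for each leftover input, an independent sample of that input.

Let $\gamma$ be the law of $U$. Each leftover input is a linear image of $\gamma$. For an input in a group, its component $X_i$ is a linear function $P_iU$. The law of $X_i$ is within $C\delta^2$ of $\widetilde\nu_i$ in total variation, and both measures live on $K$. Hence $\mathrm W_2(\nu_i,P_i\#\gamma)\le C_3\delta$.

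The dimension of $U$ is at most

$$\frac pb(hb-m)+2N_1(i_0+1)+hb\,(C\log(1/\delta))^{J+1}\le(h-\alpha)p+C\delta^{-\alpha-\eta}.$$

Take the smallest $q\ge2$ with $C_3q^{-J}\le\varepsilon$. Then $\delta\ge c\varepsilon$, which finishes the proof. ∎

### 4.4 Proof of the upper bound in Theorem 2.3.1

Let $\eta':=\eta/3$. If $s+2\eta'\ge h$, the bound follows from (1).

Otherwise, choose a multiple $\alpha$ of $\eta'$ in $[s+\eta',s+2\eta')$. Only finitely many values of $\alpha$ can occur, so the constants below depend only on $(h,\eta)$. Since $p>d/h$,

$$(h-\alpha)p\le d-\eta'p\le d-\eta'd/h.$$

Let $C$ be the constant of Theorem 4.0.1 for $(h,\alpha,\eta')$, and define $\varepsilon$ by $C\varepsilon^{-\alpha-\eta'}=\eta'd/h$. Then $\varepsilon\le C'd^{-1/(s+\eta)}$. If $\varepsilon<1$, that theorem gives $d'\le d$, and so $\mathcal E_h(p,d)\le\varepsilon$. If $\varepsilon\ge1$, we use the trivial bound $\mathcal E_h(p,d)\le\sqrt h\le\sqrt h\,\varepsilon$. ∎

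## 5 A Lower Bound: Random Point Clouds

### 5.1 A counting argument

A good fit produces many tuples of input points close to one subspace. We show that independent random clouds are unlikely to contain so many.

**Property 5.1.1 — Random inputs are hard to fit**

There is $C_0=C_0(h)$ with the following property. Let $1\le d<hp$, $0<\varepsilon\le1/e$ and $\ell:=\log(1/\varepsilon)$, and suppose that

$$C_0\,d\ell\,(1+d\ell/p)\,\varepsilon^s\le1.\tag{4}$$

Set $N:=\lceil d\ell\rceil$ and $L:=N\lceil4+2d\ell/p\rceil$. Let $\nu_i=\frac1L\sum_{l=1}^L\delta_{z_{i,l}}$, where all the $z_{i,l}$ are independent and uniform on $K$. Then $e_d(\nu)\ge\varepsilon$ with probability at least $1-2^{-Np}$.

*Proof*

Let $\tau:=2N/L$ and $f:=\lceil(1-\tau)Np\rceil$. The definitions and (4) give

$$\tau\le\tfrac12,\qquad\tau d\ell/p\le1,\qquad L\varepsilon^s\le10/C_0.\tag{5}$$

— *Step 1: a finite witness*

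Suppose that $e_d(\nu)<\varepsilon$, and choose $\gamma$ and $(P_i)$ with energy below $\varepsilon^2$. Let $V\subset\mathbb R^{hp}$ be the range of the stacked map $(P_1,\dots,P_p)$, so that $\dim V\le d$. Gluing optimal plans along $\gamma$ gives random labels $l_1,\dots,l_p$, each uniform on $[\![1,L]\!]$, such that

$$\mathbb E\operatorname{dist}\big((z_{i,l_i})_i,V\big)^2\le p\varepsilon^2.$$

Take $N$ independent copies $(l(k,i))_i$, $k\le N$, of these labels. Call $(k,i)$ *repeated* if $l(k,i)=l(k',i)$ for some $k'<k$. The expected number of repeated pairs is at most $pN^2/(2L)=\tau Np/4$. By Markov's inequality, some outcome has at most $\tau Np$ repeated pairs and total squared distance to $V$ at most $4Np\varepsilon^2$.

Let $Y\in\mathcal M_{N,hp}(\mathbb R)$ have as rows the orthogonal projections of these $N$ tuples onto $V$, and write $Y_{k,i}\in\mathbb R^h$ for its blocks. Then $\operatorname{rank}Y\le d$ and $\|Y\|_F\le\sqrt{Nhp}$. Choose a set $F$ of $f$ non-repeated pairs.

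— *Step 2: discretising the witness*

We use a standard net of low-rank matrices, as in [4]. Any such $Y$ can be written $\sqrt{Nhp}\,Y_1Y_2$, where $Y_1\in\mathcal M_{N,d}(\mathbb R)$ and $Y_2\in\mathcal M_{d,hp}(\mathbb R)$ satisfy $\|Y_1\|_F\le1$ and $\|Y_2\|_{\mathrm{op}}\le1$. Taking $\frac\varepsilon{2\sqrt h}$-nets of these two unit balls gives a deterministic set $\mathcal N$ such that

$$\#\mathcal N\le(5\sqrt h/\varepsilon)^{d(N+hp)},\qquad\min_{Y'\in\mathcal N}\|Y-Y'\|_F\le\varepsilon\sqrt{Np}.$$

For some $Y'\in\mathcal N$, we therefore have

$$\sum_{(k,i)\in F}|z_{i,l(k,i)}-Y'_{k,i}|^2\le9Np\varepsilon^2,\tag{6}$$

and the $f$ indices $(i,l(k,i))$ in this sum are distinct.

— *Step 3: union bound*

Fix $Y'$, $F$ and such labels on $F$. Then (6) places a uniform point of $K^f$ in a given ball. A ball of radius $\rho$ in $\mathbb R^n$ has volume at most $(2\pi e\rho^2/n)^{n/2}$. Since $f\ge Np/2$, the event (6) has probability at most $(18\varepsilon)^{hf}$.

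There are at most $2^{Np}L^f$ choices of $F$ and its labels. Hence

$$\mathbb P(e_d(\nu)<\varepsilon)\le2^{Np}\,(18^hL\varepsilon^h)^f\,(5\sqrt h/\varepsilon)^{d(N+hp)}.$$

Assume $C_0\ge10\cdot18^h$. By (5) and the identity $h=s+d/p$, the $Np$-th root of the right-hand side is at most

$$2\Big(\frac{10\cdot18^h}{C_0}\Big)^{1/2}\varepsilon^{(1-\tau)d/p}\Big(\frac{5\sqrt h}\varepsilon\Big)^{d/p+hd/N}\le2\Big(\frac{10\cdot18^h}{C_0}\Big)^{1/2}(5\sqrt h)^{2h}e^{1+h}.$$

This is at most $1/2$ when $C_0$ is large enough. ∎

### 5.2 End of the proofs of Theorems 2.3.1 and 2.3.2

Assume $d\ge2$ and $s\ge s_0$. Let

$$H:=d\log d\,\Big(1+\frac{d\log d}p\Big),\qquad\text{so that}\qquad1\le H\le C(h)\,d\log^2d.$$

Take $\varepsilon=c_0H^{-1/s}$ with $c_0\le1/e$. Then $\ell\le C(h,s_0)\log(1/c_0)\log d$. The left-hand side of (4) is thus at most $C(h,s_0)\log^2(1/c_0)\,c_0^{s_0}$, which is below $1$ for a small enough $c_0=c_0(h,s_0)$. Property 5.1.1 gives

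$$\mathcal E_h(p,d)\ge c_0H^{-1/s}.\tag{7}$$

This implies the lower bound of Theorem 2.3.1.

If $d\ge8$ and $p\ge d\log d$, then $s\ge1/2$, $H\le2d\log d$ and $\frac1s-\frac1h\le\frac2{\log d}$. Hence (7) gives $\mathcal E_h(p,d)\ge c(h)(d\log d)^{-1/h}$. The matching upper bound follows from (1), which completes the proof of Theorem 2.3.2. ∎

## 6 Perspectives and Conclusion

### 6.1 Perspectives

- When $d/p$ is fixed, our bounds differ by a factor $d^{o(1)}$. We do not know whether the exact order is $(d\log d)^{-1/s}$, as it is for $p\ge d\log d$.
- If $s\to0$ as $d\to\infty$, the upper bound of Theorem 2.3.1 shows that the error decays faster than any power of $d$. Its order remains open, for instance at $d=hp-1$.
- Our results concern the global optimum, and the constants of Section 4 are large. They do not show that the descent methods of [16] reach these errors.

### 6.2 Conclusion

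For measures on the cube and a deficit $s=h-d/p$ bounded away from zero, the worst-case blind error decays with exponent $1/s$. This is the exponent for quantising a set of dimension $s$, even when $s$ is not an integer. For $p\ge d\log d$, a single universal barycentre is worst-case optimal up to a constant. The upper bounds hold for all inputs, so a fit of that accuracy is no evidence that the inputs share a latent object.
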